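\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\renewcommand{\phi}{\varphi}

\title{Early Exits in Markets with Aggregate Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a seller who learns from failing to sell stays on the market too long. In the equilibrium constructed by \citet{preusser}, there is too much trade if the seller's value is affine in the buyers' value. Arbitrarily small departures from affinity can reverse this conclusion. Fix any non-affine values that move in opposite directions with the state, and any atomless prior with negative expected gains from trade. There are signals satisfying all assumptions of the model under which, absent breakdowns, every equilibrium has an arbitrarily small fraction of the efficient trade probability. No tax or subsidy on sales then recovers more than an arbitrarily small fraction of the efficient surplus. The reversal has a limit: if the slope of one value against the other varies by a factor $\rho$, Preusser's equilibrium leaves the good unsold at most $\rho$ times as often as is efficient. Four-state examples without breakdowns show that this bound is tight up to a factor of $e$, whichever equilibrium is selected.
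\end{abstract}

\section{Introduction}

This paper studies the direction in which a lack of commitment distorts trade when nobody knows whether trade is efficient. The setting is that of \citet{preusser}. A seller with one good and a private signal, called the seller's type, posts prices to a stream of privately informed buyers. Higher states raise the buyers' common value and lower the seller's reservation value. Each day without a sale is bad news, and at some point it is efficient to withdraw the good. Buyers do not see how long the good has been for sale.

Preusser constructs an equilibrium in which the seller posts a constant price and waits for a buyer with the most favorable signal. He shows that, if the seller's value is affine in the buyers' value, all types that should enter exit too late. The trade probability is then too high and, under further conditions, a small tax raises the surplus. Without affinity he shows that some types exit too late. One may therefore expect affinity to be a convenience, and excess trade to survive at least for nearly affine values. This paper shows that it does not, and bounds how far trade can fall.

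Theorem~\ref{thm:reversal} fixes arbitrary non-affine values and an atomless prior under which the expected gains from trade are negative. It constructs signals, with all the monotonicity properties that the model demands, under which every equilibrium has an arbitrarily small fraction of the efficient trade probability. The policy conclusion changes just as abruptly. With affine values, a tax on sales attains the entire efficient surplus (Proposition~\ref{prop:affine}). In the constructed market, every tax and every subsidy attains almost none of it.

The reason is that waiting can create a lemons problem that is absent from the primitives. Compare a pessimistic type who has just entered with an optimistic type who has waited for a long time. Their beliefs need not be ordered, even though each piece of information moves beliefs monotonically. Suppose both expect gains from trade near zero. With affine values, they must then have nearly the same reservation value. Otherwise, one of them may hold a good that is worth less both to its owner and to buyers. This seller takes any price that the other would take, and buyers cannot tell the two apart.

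The second part of the paper measures the damage. Let $\rho\geq1$ be the ratio of the largest to the smallest slope of the buyers' value against the seller's value, so that $\rho=1$ is the affine case. Let $P$ and $\bar P$ be the trade probabilities in Preusser's equilibrium and under efficient behavior. Theorem~\ref{thm:bound} shows that, for all signals allowed by the model,
\[
1-P\leq\rho\,(1-\bar P).
\]
Theorem~\ref{thm:freeze} shows that the factor $\rho$ cannot be lowered below $\rho e^{1/\rho-1}$, even by selecting a different equilibrium. In particular, for large $\rho$ there are markets in which the good should almost always be sold, but is almost never sold in any equilibrium.

Three limitations should be kept in mind. First, the statements about every equilibrium concern the model without exogenous breakdowns. With a small positive breakdown rate, they are proved for equilibria of the form that Preusser studies. Second, the constructions use rare signals with large likelihood ratios, so they are worst cases. Third, the exact constant between $\rho e^{1/\rho-1}$ and $\rho$ is not determined here.

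\paragraph*{Related literature.}
The closest work is \citet{preusser}, which supplies the model, the efficient benchmark, and the equilibrium. The proof of Theorem~\ref{thm:freeze} also borrows his observation that a price cannot be available in equilibrium if it would let the seller earn more than the efficient surplus.

When the sellers most eager to trade hold the best goods, selection is advantageous \citep{jovanovic}, and a single price tends to generate too much trade \citep{demezawebb}. The opposite force is that of \citet{akerlof}. It is known that selection is more intricate when private information has several dimensions \citep{fangwu,guerrierishimer}, and \citet{demezareito} obtain excess trade under adverse selection. Here the state and the type are one-dimensional, and selection is advantageous in each. The second dimension is time on the market.

\citet{kartikzhong} characterize the payoffs attainable across information structures in static bilateral trade. \citet{durvasula} bound equilibrium gains from trade in lemons markets under regularity conditions. \citet{akkar} shows that additional buyers or better information can lower the surplus when a seller with a known reservation value visits buyers sequentially. The present paper varies the information within Preusser's monotone class, and compares equilibrium with efficient behavior under the same information.

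The proof of Theorem~\ref{thm:bound} applies the four functions theorem of \citet{ahlswede}, in the continuous form due to \citet{karlinrinott}.

\section{Model}\label{sec:model}

This section restates the model of \citet{preusser}. Assumptions~\ref{as:payoffs} and~\ref{as:info} together are his Assumptions 1--4.

\paragraph*{States and payoffs.}
A seller owns one indivisible good. The state $\omega$ has law $\mu$, whose support is compact with convex hull $\Omega=[\underline\omega,\bar\omega]$. A sale at price $p$ gives the buyer $v_B(\omega)-p$ and the seller $p-v_S(\omega)$. Everyone who does not trade gets zero. Let $v=v_B-v_S$.

\begin{assumption}\label{as:payoffs}
The functions $v_B$ and $-v_S$ are continuous and strictly increasing, $v$ vanishes at some $\omega_0\in(\underline\omega,\bar\omega)$, and $\E[v_B]<\max v_S$.
\end{assumption}

\paragraph*{Information.}
The seller privately observes a type $y\in Y=[\underline y,\bar y]$ with density $g(y|\omega)$. Each buyer privately observes a signal in a finite set $X$, $|X|\geq2$, with probabilities $f(x|\omega)$. The type and the signals are independent given the state.

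\begin{assumption}\label{as:info}
Both $f$ and $g$ are continuous and strictly positive, and $g$ is strictly log-supermodular. There is a signal $\bar x$ such that $f(\bar x|\omega)/f(x|\omega)$ is strictly increasing in $\omega$ for all $x\neq\bar x$. Moreover, $\int v(\omega)g(\bar y|\omega)f(\bar x|\omega)\de\mu(\omega)>0$.
\end{assumption}

\paragraph*{Trade and breakdowns.}
Time runs over $\R_+$. Buyers arrive unobserved at Poisson rate one. An independent breakdown ends the game at rate $\lambda\geq0$. As a measurable function of the date and the type, the seller either withholds the good or makes a \emph{posting}, which consists of a price in $[\min v_B,\max v_B]$ and a message. An arriving buyer sees only the current posting and their own signal, and buys or leaves for good. Buyers may randomize.

For a strategy profile, $P$ is the probability of a sale, $V$ is the expected surplus, and $V_S$ and $V_B$ are the expected payoffs of the seller and of the buyers together. Under a tax $\psi\in\R$, the seller receives the \emph{net price} $p-\psi$, so that $V=V_B+V_S+\psi P$. A negative tax is a subsidy. There is no tax unless one is mentioned.

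\paragraph*{Solution concept.}
In an equilibrium, the seller and the buyers best reply to the strategy profile. The results about every equilibrium use only two consequences: the seller's strategy maximizes $V_S$ given the buyers' strategy, and $V_B\geq0$. Off-path beliefs thus play no role in them.

\paragraph*{Benchmarks.}
Let $\tau$ be the first arrival time of a buyer with signal $\bar x$. For a function $Z$ of the state, let $\hat Z(t,y)=\E[Z\mid\tau=t,y]$. The underlying posterior is proportional to $g(y|\omega)f(\bar x|\omega)e^{-f(\bar x|\omega)t}\de\mu(\omega)$. Since $f(\bar x|\cdot)$ is strictly increasing, this posterior falls in $t$ and rises in $y$ in the likelihood-ratio order.

A \emph{waiting equilibrium} is an equilibrium with $P>0$ of the following form. All types make the same posting, with price $p^*$, and a buyer accepts it if and only if their signal is $\bar x$. Type $y$ withdraws at date $s^*(y)$, where
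\begin{equation}\label{eq:waiting}
s^*(y)=\inf\{t\geq0:\hat v_S(t,y)\geq p^*-\psi\},\qquad p^*=\E[v_B\mid\text{sale}].
\end{equation}
We use three results of \citet{preusser}. Under Assumptions~\ref{as:payoffs} and~\ref{as:info}, they hold for all $\lambda\geq0$ below a positive threshold, and $\lambda$ is taken below this threshold throughout.
\begin{enumerate}
\item[(F1)] (His Lemma 1 and Theorem 1.) The maximal surplus $\bar V$ across all profiles is attained when type $y$ sells only to $\bar x$-buyers and withdraws at $\bar s(y)=\min\{t\geq0:\hat v(t,y)\leq0\}$. If all types post $\bar p=\E[v_B\mid\text{sale}]$ and a common message until then, an $\bar x$-buyer's posterior value is $\bar p$ and every other buyer's is lower. Write $\bar P$ for the trade probability of this profile.
\item[(F2)] (His Theorem 3.) A waiting equilibrium exists.
\item[(F3)] (His Proposition 1, with states labeled by $v_B$.) If $v_S$ is affine in $v_B$ on the support of $\mu$, then $P>\bar P$ in this equilibrium.
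\end{enumerate}

\paragraph*{The slope ratio.}
Let $\underline k$ and $\bar k$ be the infimum and the supremum of
\[
\frac{v_B(\omega')-v_B(\omega)}{v_S(\omega)-v_S(\omega')}
\]
across $\omega<\omega'$ in the support of $\mu$. The \emph{slope ratio} is $\rho=\bar k/\underline k\in[1,\infty]$. The hypothesis of (F3) is that $\rho=1$.

\section{The role of affine values}

\subsection{With affine values, a tax restores efficiency}

\citet[Proposition 2]{preusser} gives conditions under which a small tax raises the surplus when values are affine. As a point of comparison, let us record that the right tax removes the distortion.

\begin{proposition}\label{prop:affine}
Let Assumptions~\ref{as:payoffs} and~\ref{as:info} hold, and let $\rho=1$. With the tax $\psi=\bar p-v_S(\omega_0)>0$, there is an equilibrium with $V=\bar V$.
\end{proposition}

Here $v_S(\omega_0)$ is understood as the value at which the line through the points $(v_S(\omega),v_B(\omega))$, $\omega\in\operatorname{supp}\mu$, meets the diagonal; values off the support are immaterial and may be taken to lie on this line.

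\begin{proof}
On the support, $v_S(\omega_0)-v_S=v/(1+\underline k)$ and $v_B-v_S(\omega_0)=\underline k v/(1+\underline k)$. The second identity and $\bar V>0$ give $\psi>0$. Take the profile in (F1), and let buyers keep their on-path beliefs after every posting and accept exactly the prices weakly below their posterior value. No price above $\bar p$ is accepted. A sale in state $\omega$ therefore gives the seller at most $v(\omega)/(1+\underline k)$. No strategy earns more than $\bar V/(1+\underline k)$, and the prescribed one earns this amount.
\end{proof}

\subsection{With non-affine values, almost all trade can be lost}

\begin{theorem}\label{thm:reversal}
Let $(\mu,v_B,v_S)$ satisfy Assumption~\ref{as:payoffs}. Let $\mu$ be atomless, $\E[v]<0$, and $\rho>1$. For every $\xi>0$ there is an information structure with two buyer-signals that satisfies Assumption~\ref{as:info} and such that, for $\lambda=0$:
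\begin{enumerate}
\item[(1)] for every $\psi\geq0$, including $\psi=0$, every equilibrium has $P\leq\xi\bar P$;
\item[(2)] for every $\psi\in\R$, every equilibrium has $V\leq\xi\bar V$.
\end{enumerate}
For all sufficiently small $\lambda>0$, both claims hold for every waiting equilibrium.
\end{theorem}

For atomless priors with $\E[v]<0$, affinity is thus exactly the condition on payoffs that guarantees excess trade across information structures. It is also exactly the condition that guarantees any positive fraction of the efficient trade probability, or any positive fraction of the efficient surplus under the best tax.

\paragraph*{The proof idea.}
Let signal $\bar x$ arrive quickly in a tiny interval of top states and slowly elsewhere. There are essentially two types. Type $L$ is common and holds nearly the prior. An early sale by $L$ indicates either a top state or an ordinary draw from the prior, and we calibrate these two possibilities so that the sale breaks even. Type $H$ is rare and more optimistic. Almost all sales by $H$ occur after the top states have been ruled out, and we calibrate $H$'s optimism so that these sales break even too.

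Since values are not affine, the two break-even beliefs can be chosen to give different reservation values. Now perturb them so that the type with the higher reservation value has slight gains from trade and the other has losses. A price that attracts the first type gives the second a rent, and the second type's sales destroy more surplus than the first type's create. A tax does not change which type is more eager to sell.

To cover every equilibrium, we must also deal with postings that other buyers accept. For this purpose, signal $\bar x$ is made slower still in a small interval of bottom states. Selling to other buyers fails to screen out these states, and so destroys surplus for both types.

\begin{remark}
The conclusion fails if $\E[v]>0$. Let $\lambda=0$. In a waiting equilibrium $s^*$ is increasing, so the probability of a sale increases in the state and $p^*\geq\E[v_B]$. By never withdrawing, the seller would earn at least $\E[v]$. Hence $V\geq\E[v]$ and $P\geq\E[v]/\max v$, whatever the information structure.
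\end{remark}

\section{How often is the good left unsold?}

In the markets behind Theorem~\ref{thm:reversal}, the efficient trade probability is itself small. This section asks how large the shortfall of trade can be in absolute terms.

\subsection{An upper bound}

\begin{theorem}\label{thm:bound}
Let Assumptions~\ref{as:payoffs} and~\ref{as:info} hold, and let $\rho<\infty$. Every waiting equilibrium satisfies
\[
1-P\leq\rho\,(1-\bar P).
\]
In particular, $\bar P-P\leq1-1/\rho$.
\end{theorem}

At $\rho=1$ this is the weak form of (F3). To see why it extends, consider two pairs of a date and a type. At the first, a sale occurs and the buyer overpays. At the second, the seller has withdrawn although a buyer would gain at $p^*$. Combining the earlier date with the higher type yields a sale at which the buyer gains. Combining the later date with the lower type yields an efficient withdrawal. The slope ratio bounds the buyer's loss at the first pair by $\rho-1$ times the gain at the favorable combination. Since buyers break even on average, withdrawals like the second pair can be at most $\rho-1$ times as likely as efficient ones.

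\subsection{Market freezes}

\begin{theorem}\label{thm:freeze}
For all $\rho\in(1,\infty)$ and $\xi>0$ there is a market with four states, two buyer-signals, and slope ratio $\rho$ that satisfies Assumptions~\ref{as:payoffs} and~\ref{as:info} and in which, for $\lambda=0$,
\[
\bar P\geq1-\frac{e^{1-1/\rho}}{\rho}-\xi,
\qquad\text{while every equilibrium has } P\leq\xi.
\]
For all sufficiently small $\lambda>0$, the same holds for every waiting equilibrium.
\end{theorem}

Let $R(\rho)$ be the supremum, across markets with slope ratio $\rho$ and $\lambda=0$, of the infimum of $(1-P)/(1-\bar P)$ across equilibria. For $\rho\in(1,\infty)$, Theorems~\ref{thm:bound} and~\ref{thm:freeze} and (F2) give
\[
\rho/e<\rho e^{1/\rho-1}\leq R(\rho)\leq\rho.
\]
For example, at $\rho=10$ trade can all but vanish in a market where it is efficient to sell $75\%$ of the time, but not in one where it is efficient to sell $91\%$ of the time. Near $\rho=1$, the two bounds on $R(\rho)-1$ have different orders, $(\rho-1)^2$ and $\rho-1$. The missing trades in Theorem~\ref{thm:freeze} have thin gains, so this theorem concerns volume rather than welfare.

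\paragraph*{The proof idea.}
Ignoring perturbations, there is a likely middle state in which both values are zero, a rare good state, and a rare bad state. At price zero, the seller's gain in the good state equals the seller's loss in the bad state. A buyer gains $1$ in the good state and loses $\rho$ in the bad state. Signal $\bar x$ is fast only in the good state. Type $H$, which has probability $m$, can rule out the bad state and should wait until the good is sold. This requires a price near zero.

At that price, type $L$ also waits for a while. Suppose $L$'s sales in the good and the bad state flow at rates proportional to $e^{T-t}$ and $1$, so that $L$ withdraws at $T$. Buyers lose $\rho T-(e^T-1)$ on $L$ and gain $e^Tm/(1-m)$ on $H$. They lose on balance if $1/(1-m)<(1+\rho T)e^{-T}$. The right side is largest at $T=1-1/\rho$, where it equals $\rho e^{1/\rho-1}$.

\appendix

\section{Proofs: the upper bound}

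We use Theorem 2.1 of \citet{karlinrinott}: if nonnegative measurable functions on a product of totally ordered spaces satisfy $F_1(z)F_2(z')\leq F_3(z\vee z')F_4(z\wedge z')$ for all $z,z'$, then $\int F_1\int F_2\leq\int F_3\int F_4$ for every $\sigma$-finite product measure.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Order the points $z=(t,y)\in\R_+\times Y$ coordinatewise, with earlier dates and higher types counting as higher. Put
\[
B=\hat v_B-p^*,\qquad U=\underline k\,(p^*-\hat v_S).
\]
The functions $-v_S$, $v_B+\underline kv_S$, and $-\bar kv_S-v_B$ are weakly increasing on the support of $\mu$. Since posteriors are increasing in $z$, all $z\leq z'$ satisfy
\begin{equation}\label{eq:slopes}
0\leq U(z')-U(z)\leq B(z')-B(z)\leq\rho\,\big(U(z')-U(z)\big).
\end{equation}
On the event that no breakdown precedes $\tau$, the pair $(\tau,y)$ has density
\[
w(t,y)=e^{-\lambda t}\int g(y|\omega)f(\bar x|\omega)e^{-f(\bar x|\omega)t}\de\mu(\omega).
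\]
For $y<y'$, the ratio $w(t,y')/w(t,y)$ is the posterior mean at $(t,y)$ of the increasing function $g(y'|\cdot)/g(y|\cdot)$, so it decreases in $t$. Hence $w(z)w(z')\leq w(z\vee z')w(z\wedge z')$.

Partition the points into $A=\{U>0\}$, $D=\{U\leq0\leq B\}$, and $N=\{U\leq0,\,B<0\}$. By \eqref{eq:waiting}, sales occur on $A$, up to a null set, and $\int_ABw=0$. As $A$ has positive measure and $B$ is strictly decreasing in $t$,
\begin{equation}\label{eq:even}
\int_AB^-w=\int_AB^+w>0.
\end{equation}
Let $z\in A$ satisfy $B(z)<0$, let $z'\in D$, and put $z''=z\vee z'$. Then $z''\in A$ and $z\wedge z'\in N$ by monotonicity. Applying \eqref{eq:slopes} to $z'\leq z''$ gives
\[
B(z'')\geq B(z'')-B(z')\geq U(z'')-U(z')\geq U(z'')>0.
\]
Applying it to $z\leq z''$ gives $B(z'')-B(z)\leq\rho U(z'')\leq\rho B(z'')$. Thus $-B(z)\leq(\rho-1)B(z'')$. It follows that
\[
F_1=\one_AB^-w,\qquad F_2=\one_Dw,\qquad F_3=(\rho-1)\one_AB^+w,\qquad F_4=\one_Nw
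\]
satisfy the hypothesis of the four functions theorem. By \eqref{eq:even}, its conclusion reads $\int_Dw\leq(\rho-1)\int_Nw$.

On $N$ we have $\hat v=B+U/\underline k<0$, so the efficient profile does not sell there. If $q$ is the probability that a breakdown precedes $\tau$, then
\[
1-P=q+\int_{D\cup N}w\leq\rho\Big(q+\int_Nw\Big)\leq\rho(1-\bar P).
\]
Finally, $\bar P-P=(1-P)-(1-\bar P)\leq(1-1/\rho)(1-P)$.
\end{proof}

\section{Proofs: the constructions}

For a finite measure $\nu$, write $\nu[Z]=\int Z\de\nu$ and $\avg{Z}{\nu}=\nu[Z]/\nu[1]$. Multiplying $\nu$ by a positive decreasing function weakly lowers $\avg{Z}{\nu}$ for every increasing $Z$.

\subsection{An auxiliary market}

Fix $(\mu,v_B,v_S)$ and weakly increasing functions $\phi\colon\Omega\to(0,1]$ and $h\colon\Omega\to[0,1]$. In the \emph{auxiliary market}, $y\in[0,1]$ has density $g_0(y|\omega)=2(1-h(\omega))$ for $y\leq1/2$, called type $L$, and $g_0(y|\omega)=2h(\omega)$ for $y>1/2$, called type $H$. Put $\mu_L=(1-h)\mu$ and $\mu_H=h\mu$. There are no breakdowns.

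An \emph{offer} $(p,a,b)\in\R\times[0,1]^2$ produces a \emph{screened} sale at rate $a\phi(\omega)$ and a \emph{blind} sale at rate $b$, both at net price $p$. A \emph{plan} assigns an offer measurably to each $(t,y)$, and determines $P$, $V$, and $V_S$. For given $y$ of type $i$, let $\Gamma=\int_0^ta$. The measure of states in which the good is unsold at $t$ is $e^{-\int_0^tb}e^{-\Gamma\phi}\mu_i$. The state at a blind sale thus has law proportional to $e^{-\Gamma\phi}\mu_i$, and at a screened sale it has law proportional to $\phi e^{-\Gamma\phi}\mu_i$. A type's profit, surplus, or sale probability always means its contribution to the ex ante total. Let
\[
\bar P_0=\sum_{i}\int_0^\infty\mu_i[\phi e^{-t\phi}]\,\one\{\mu_i[v\phi e^{-t\phi}]>0\}\de t.
\]

The first lemma shows that the model approximates the auxiliary market uniformly across strategy profiles. Suppose $X=\{\underline x,\bar x\}$, and fix a number $\iota\in(0,1)$ and a strategy of the buyers. To a posting with net price $p$ and acceptance probabilities $\alpha(\bar x)$ and $\alpha(\underline x)$, associate the offer $(p,\iota\alpha(\bar x),\alpha(\underline x))$. To withholding, associate $(0,0,0)$. Call these offers \emph{available}. Each strategy of the seller then corresponds to a plan. Count sales to $\bar x$-buyers as screened and the others as blind.

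\begin{lemma}\label{lem:smooth}
Let $\bar P_0>0$ and $\zeta>0$. There are $\iota\in(0,1)$ and an information structure with $X=\{\underline x,\bar x\}$ and $Y=[0,1]$ that satisfies Assumption~\ref{as:info} and has the following properties for $\lambda=0$.
\begin{enumerate}
\item[(1)] Under every profile, the joint law of the state, $y$, and the date and kind of the sale (if any) is within total variation distance $\zeta$ of its law under the corresponding plan.
\item[(2)] $\bar P\geq\bar P_0-\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A monotone function on an interval is a pointwise limit of continuous monotone functions: interpolate linearly along a countable dense set containing the endpoints and the jumps. We can therefore choose continuous strictly increasing $\phi_n\colon\Omega\to(0,1]$, continuous weakly increasing $h_n\colon\Omega\to(0,1)$, and continuous weakly increasing $\chi_n\colon[0,1]\to[0,1]$ that converge pointwise to $\phi$, $h$, and $\one_{y>1/2}$. For $n\geq2$ put $\iota=1/n$, $f(\bar x|\omega)=\phi_n(\omega)/n$, and
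\[
g_n(y|\omega)\propto e^{y\omega/n}\big[(1-\chi_n(y))(1-h_n(\omega))+\chi_n(y)h_n(\omega)\big].
\]
For $y<y'$ and $\omega<\omega'$, the $2\times2$ determinant of the bracket is $(\chi_n(y')-\chi_n(y))(h_n(\omega')-h_n(\omega))\geq0$. The exponential factor then makes $g_n$ strictly log-supermodular. So all of Assumption~\ref{as:info} holds, except possibly its final inequality. The normalizing integrals converge uniformly to $1/2$, so $g_n\to g_0$ pointwise and boundedly. In particular, the laws of $(\omega,y)$ converge in total variation.

Given $(\omega,y)$, the two kinds of sale occur in the model at rates $a\phi_n$ and $b(1-\phi_n/n)$, rather than $a\phi$ and $b$. Generate candidate sales of each kind at the larger of the two rates, and obtain each market by thinning. The first candidate, if there is one, is kept in both markets with probability at least $\min\{\phi_n/\phi,\,\phi/\phi_n,\,1-1/n\}$. This bound does not depend on the profile and tends to one for each $\omega$. Dominated convergence gives (1).

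After rescaling time by $n$,
\[
\bar P=\int_0^1\int_0^\infty\mu[g_n\phi_ne^{-t\phi_n}]\,\one\{\mu[vg_n\phi_ne^{-t\phi_n}]>0\}\de t\de y.
\]
Both integrals against $\mu$ converge for each $(t,y)$, so Fatou's lemma gives (2). For large $n$ we also have $\bar P>0$. Then $\hat v$ is positive somewhere, and hence at $(0,\bar y)$. This is the final inequality of Assumption~\ref{as:info}.
\end{proof}

The second lemma transfers conclusions from $\lambda=0$ to small breakdown rates.

\begin{lemma}\label{lem:lambda}
Let Assumptions~\ref{as:payoffs} and~\ref{as:info} hold, and let $\zeta>0$. For all small $\lambda>0$, the values $\bar P$ and $\bar V$ are within $\zeta$ of their values at $\lambda=0$. Moreover, for every tax and every waiting equilibrium, $P$, $V$, and $V_B$ are within $\zeta$ of their values under a profile for $\lambda=0$ in which the seller best replies under the same tax.
\end{lemma}

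\begin{proof}
The exit times $\bar s$ do not depend on $\lambda$. Given a waiting equilibrium, remove breakdowns, keep the seller's strategy, and let buyers reject all other postings. The seller now only chooses the total time on the market. Since $\hat v_S$ increases in that time, $s^*$ in \eqref{eq:waiting} is optimal. In both cases, the outcome changes only if a breakdown precedes $\tau$, which has probability at most $\lambda/f(\bar x|\underline\omega)$. The surplus and the buyers' payoffs are bounded independently of the tax.
\end{proof}

\subsection{Selective offers}

Given $\theta,\eps>0$, call an offer \emph{selective} if $b<\theta\eps a$. Suppose type $i$ makes a selective offer with net price above $p_1$ until $\Gamma$ reaches $S$. The probability of a sale in state $\omega$ is then within $\theta\eps S$ of $1-e^{-S\phi(\omega)}$. If $|p_1-v_S|\leq K$, the type's profit is at least
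\begin{equation}\label{eq:deviation}
\mu_i\big[(p_1-v_S)(1-e^{-S\phi})\big]-K\theta\eps S\,\mu_i[1].
\end{equation}
Both constructions use this deviation to show that no such offer is available. The next lemma shows that there is then almost no trade.

\begin{lemma}\label{lem:freeze}
For all $\delta,\theta\in(0,1]$ and $K\geq1$ there are $\eta>0$ and $C<\infty$ with the following property. Consider an auxiliary market with $|v|\leq K$, numbers $\eps,\Delta>0$ and $p_1$, and nonzero measures $\nu_i\leq\mu_i$ with $\nu_L[1]+\nu_H[1]\geq1-\Delta$. Suppose that for each type $i$:
\begin{enumerate}
\item[(a)] $\avg{v}{\nu_i}\leq-\delta$ and $\avg{\phi}{\nu_i}\leq K\eps$;
\item[(b)] either $\avg{v}{\phi\nu_i}\leq-\delta$, or else $\avg{v}{\phi\nu_i}\leq\eta$ and $\avg{v_S}{\phi\nu_i}\geq p_1+\delta$.
\end{enumerate}
Suppose a plan has $V\geq-\Delta$ and $V_S\geq-\Delta$, uses only net prices with $|p-v_S|\leq K$, and uses no selective offer with $p>p_1$. Then $P\leq C\Delta$.
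\end{lemma}

\begin{proof}
Put $\delta'=\delta\theta/(\theta+K)$, $\kappa=\delta'/(4K)$, and $\eta=\kappa\delta/2$. Note that $\eta\leq\delta'/8$. Let $P'$, $V'$, and $V_S'$ be computed with $\nu_i$ in place of $\mu_i$. They differ from $P$, $V$, and $V_S$ by at most $\Delta$, $K\Delta$, and $K\Delta$. Since $v$, $\phi$, and $-v_S$ are increasing, (a) and (b) remain true when $\nu_i$ is replaced by $e^{-\Gamma\phi}\nu_i$.

We claim that, under the measures $\nu_i$, the mean of $v+\kappa(p-v_S)$ conditional on a sale at any $(t,y)$ is at most $-\eta$. If the offer is not selective, (a) implies that the sale is blind with probability at least $\theta/(\theta+K)$. The mean is then at most $\eta-\delta'+\kappa K\leq-\eta$. If the offer is selective, then $p\leq p_1$. For a blind sale, or a screened sale under the first alternative in (b), the mean is at most $-\delta+\kappa K\leq-\eta$. For a screened sale under the second alternative, it is at most $\eta-\kappa\delta=-\eta$.

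Integrating gives $-\eta P'\geq V'+\kappa V_S'\geq-2(K+1)\Delta$. Take $C=1+2(K+1)/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reversal}}

Let $R_0$ bound $|v_B|$ and $|v_S|$.

\paragraph*{Step 1: two break-even beliefs.}
Since $\rho>1$, the functions $1,v_B,v_S$ are linearly independent in $L^2(\mu)$. Let $\mu'$ be the restriction of $\mu$ to $[\omega_1,\bar\omega]$, where $\omega_1\in(\underline\omega,\omega_0)$. As $\mu$ is atomless, for $\omega_1$ near $\underline\omega$ we have $\mu'[v]<0$, and the Gram matrix of $1,v_B,v_S$ under $\mu'$ is nonsingular. Fix such an $\omega_1$. The omitted interval has positive mass and $v<0$ on it.

Let $\pi_L$ be $\mu'$ plus an atom of mass $c>0$ at $\bar\omega$. Then $\avg{v}{\pi_L}$ has the sign of $c-c_0$, where $c_0=-\mu'[v]/v(\bar\omega)$. Let $z_L$ be the value of $\avg{v_S}{\pi_L}$ at $c=c_0$.

There is a $C^1$ function $q$ on $\Omega$ with
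\[
q>0,\qquad q'>0,\qquad\mu'[qv]=0,\qquad z_H:=\avg{v_S}{q\mu'}\neq z_L.
\]
Indeed, by the intermediate value theorem, $q(\omega)=e^{\beta\omega}$ has the first three properties for some $\beta>0$. The linear map $r\mapsto(\mu'[rv],\mu'[r(v_S-z_L)])$ takes $C^1(\Omega)$ onto $\R^2$, because $v$ and $v_S-z_L$ are independent in $L^2(\mu')$ and $C^1(\Omega)$ is dense there. If the fourth property fails, add to $q$ a small multiple of a preimage of $(0,1)$.

For $u$ near zero, $q_u=qe^{u\omega}$ is positive and increasing. Put $\pi_H=q_u\mu'$. Then $\avg{v}{\pi_H}$ has the sign of $u$, while $\avg{v}{q_u\mu}<0$ because of the omitted interval.

Let $p_1=(z_L+z_H)/2$. Call the type with the larger $z_i$ \emph{good} and the other \emph{bad}. The parameter of $L$ is $c$, with break-even value $c_0$. The parameter of $H$ is $u$, with break-even value $0$. Fix the bad type's parameter slightly below its break-even value, so that
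\[
\avg{v}{\pi_{\rm bad}}<0\qquad\text{and}\qquad\avg{v_S}{\pi_{\rm bad}}<p_1.
\]

\paragraph*{Step 2: constants.}
Choose $\delta\in(0,1]$ and $K\geq\max\{1,4R_0\}$ such that, whenever the good type's parameter is close enough to its break-even value,
\begin{equation}\label{eq:constants}
\begin{gathered}
\max\{\avg{v}{\mu},\avg{v}{q_u\mu},\avg{v}{\pi_{\rm bad}}\}<-\delta,\qquad\avg{v_S}{\pi_{\rm good}}>p_1+\delta,\\
\max\{\pi_L[1],\mu[q_u]\}<K.
\end{gathered}
\end{equation}
For continuous $Z$, define
\[
F_L(Z,s)=s\mu'[Z]+c(1-e^{-s})Z(\bar\omega),\qquad F_H(Z,s)=(1-e^{-s})\pi_H[Z].
\]
At $s=0$, the function $F_i(Z,\cdot)$ vanishes and has derivative $\pi_i[Z]$. Hence $F_{\rm bad}(p_1-v_S,s_0)=2d$ for some $s_0,d>0$. Choose $\theta\in(0,1]$ with $K^2\theta s_0\leq d/2$, and take $\eta$ from Lemma~\ref{lem:freeze}. None of these numbers depends on the good type's parameter.

Now fix that parameter above its break-even value, but so close to it that \eqref{eq:constants} holds, $c<ec_0$, and $\gamma=\avg{v}{\pi_{\rm good}}>0$ satisfies
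\begin{equation}\label{eq:gamma}
\gamma<\eta\qquad\text{and}\qquad2K\gamma<\delta d/K.
\end{equation}

\paragraph*{Step 3: the market.}
For small $\eps>0$, choose $\omega_\eps$ with $\mu((\omega_\eps,\bar\omega])=c\eps$. Then $\omega_\eps\to\bar\omega$ as $\eps\to0$. Let $h=\eps q_u$, and let $\phi$ equal $\eps^2$ below $\omega_1$, $\eps$ on $[\omega_1,\omega_\eps]$, and $1$ above $\omega_\eps$. Let $\nu_L=\mu_L$, and let $\nu_H$ be the restriction of $\mu_H$ to $[\underline\omega,\omega_\eps]$. The omitted mass is $O(\eps^2)$. As $\eps\to0$, we have the weak limits
\[
\nu_L\to\mu,\qquad\phi\nu_L/\eps\to\pi_L,\qquad\nu_H/\eps\to q_u\mu,\qquad\phi\nu_H/\eps^2\to\pi_H.
\]
By \eqref{eq:constants} and \eqref{eq:gamma}, conditions (a) and (b) of Lemma~\ref{lem:freeze} hold for small $\eps$. The bad type satisfies the first alternative in (b), and the good type the second. Further,
\begin{equation}\label{eq:limits}
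\frac{\mu_L[Z(1-e^{-s\phi})]}{\eps}\to F_L(Z,s),\qquad
\frac{\mu_H[Z(1-e^{-s\phi/\eps})]}{\eps}\to F_H(Z,s).
\end{equation}
Since $\gamma>0$, we have $F_{\rm good}(v,s)>0$ for some $s$. So $\bar P_0>0$ for small $\eps$. Take the information structure from Lemma~\ref{lem:smooth} with $\zeta=\eps^2$. Letting only the good type sell, and only to $\bar x$-buyers, shows that for some $c_1>0$ and all small $\eps$,
\begin{equation}\label{eq:efficient}
\bar V\geq c_1\eps,\qquad\text{and hence}\qquad\bar P\geq c_1\eps/K.
\end{equation}

\paragraph*{Step 4: little trade.}
We show that, for $\lambda=0$, if the seller best replies and $V\geq-\eps^2$, then $P=O(\eps^2)$, uniformly across taxes and profiles.

If $\psi>2R_0$, every sale hurts the seller, so $P=0$. If $\psi<-2R_0$, the seller's gain from a sale is positive and bounded away from zero. If no posting is ever accepted, then $P=0$. Otherwise $P=1$, since a seller with $P<1$ would gain by switching to an accepted posting at a sufficiently late date. But then $V=\E[v]<-\eps^2$ for small $\eps$.

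So let $|\psi|\leq2R_0$. Then $|p-v_S|\leq K$ for all net prices, and passing to the auxiliary market changes profits, surpluses, and probabilities by $O(\eps^2)$. Towards a contradiction, suppose a selective offer with $p>p_1$ is available. Apply \eqref{eq:deviation} to the bad type, with $S=s_0$ if it is $L$ and $S=s_0/\eps$ if it is $H$. By \eqref{eq:limits} and the choice of $\theta$, this deviation earns at least $3d\eps/2-o(\eps)$. The bad type's actual profit is therefore at least $d\eps$, and its sale probability is at least $d\eps/K$. Under $\nu_{\rm bad}$, both kinds of sale have mean surplus at most $-\delta$ at every date. The bad type's surplus is thus at most $-\delta d\eps/K+O(\eps^2)$.

Under $\nu_{\rm good}$, blind sales have negative mean surplus, and screened sales have mean surplus at most $2\gamma$ for small $\eps$. The screened sales with positive mean surplus have total probability at most $K\eps$. For $H$, this holds because $\nu_H[1]\leq K\eps$. For $L$, the mean surplus is negative once $\Gamma\geq1$, because
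\[
\nu_L[v\phi e^{-\phi}]/\eps\to\mu'[v]+ce^{-1}v(\bar\omega)<0,
\]
and screened sales with $\Gamma\leq1$ have probability at most $\nu_L[\phi]\leq K\eps$. Adding the two types,
\[
V\leq(2K\gamma-\delta d/K)\eps+O(\eps^2).
\]
By \eqref{eq:gamma}, this contradicts $V\geq-\eps^2$ for small $\eps$.

Hence no selective offer with $p>p_1$ is available. A best reply earns $V_S\geq0$ in the model. Lemma~\ref{lem:freeze} applies with $\Delta=O(\eps^2)$ and gives $P=O(\eps^2)$.

\paragraph*{Step 5: conclusion.}
In an equilibrium with $V\geq0$, Step 4 gives $P=O(\eps^2)$ and hence $V=O(\eps^2)$. With \eqref{eq:efficient}, this proves claim (2) for small $\eps$. If $\psi\geq0$, then $V=V_B+V_S+\psi P\geq0$, which proves claim (1). Lemma~\ref{lem:lambda} with $\zeta=\eps^2$ extends both bounds to waiting equilibria for small $\lambda>0$. \qed

\subsection{Proof of Theorem~\ref{thm:freeze}}

\paragraph*{Step 1: the market.}
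Let $T=1-1/\rho$, and note that $e^T/\rho=(1-T)e^T<1$. Fix $m\in(0,1-e^T/\rho)$. Then $A=e^T/(1-m)-1$ is less than $\rho-1$. For $u\in(0,1)$ and $M>\rho$, define on $\Omega=[-2,1]$
\[
v_S(\omega)=-M\omega,\qquad v_B(\omega)=\min\{\rho\omega,\ \omega+(\rho-1)u\}.
\]
Thus $v(\omega)=(M+\rho)\omega$ for $\omega\leq u$. Put $r=(M+\rho)/v(1)$ and $c=rue^T/(1-m)$. Since $rv_B(1)\to1$ as $u\to0$ and $M\to\infty$, we can fix $u$ as small as we like, and $M$, such that
\begin{equation}\label{eq:gap}
Arv_B(1)<\rho-1.
\end{equation}
For small $\eps>0$, define the prior $\mu=\mu_L+\mu_H$ and the auxiliary market by the following table. The normalizing constant $N$ tends to $1+4u$ as $\eps\to0$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\omega$ & $-2$ & $-1$ & $u$ & $1$\\
\midrule
$N\mu_L$ & $(2-m)u$ & $(2-m)u$ & $1-m$ & $(1-m)c\eps$\\
$N\mu_H$ & $mu-\eps^2$ & $mu-\eps^2$ & $m$ & $mc\eps$\\
$\phi$ & $\eps^4$ & $\eps$ & $\eps$ & $1$\\
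\bottomrule
\end{tabular}
\end{center}
Both $\phi$ and $h=\mathrm d\mu_H/\mathrm d\mu$ are weakly increasing on the support; extend them to $\Omega$ by interpolation. Assumption~\ref{as:payoffs} holds with $\omega_0=0$, and the slope ratio is $\rho$. The integral of $\omega$ over the two middle states is $-u$ under $N\mu_L$ and $\eps^2$ under $N\mu_H$.

\paragraph*{Step 2: efficient trade.}
Dropping the top state,
\[
N\mu_H[v\phi e^{-t\phi}]\geq(M+\rho)(\eps^3e^{-\eps t}-2\eps^4),
\]
which is positive while $e^{-\eps t}>2\eps$. Counting only sales by $H$ in state $u$ gives $\bar P_0\geq m(1-2\eps)/N$. Take the information structure from Lemma~\ref{lem:smooth} with $\zeta=\eps^2$. Then
\begin{equation}\label{eq:volume}
\liminf_{\eps\to0}\bar P\geq m/(1+4u).
\end{equation}

\paragraph*{Step 3: a bound on the surplus.}
For small $\eps$, both types have $\mu_i[v]<0$, so blind sales have negative mean surplus at every date. Every plan therefore satisfies $V\leq\sum_i\int_0^\infty\mu_i[v\phi e^{-\Gamma\phi}]^+\de\Gamma$. Dropping the bottom state,
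\begin{align*}
N\mu_L[v\phi e^{-\Gamma\phi}]/\eps&\leq(M+\rho)u\,(e^{T-\Gamma}-e^{-\eps\Gamma}),\\
N\mu_H[v\phi e^{-\Gamma\phi}]/\eps&\leq(M+\rho)\Big(\frac{mu}{1-m}e^{T-\Gamma}+\eps^2e^{-\eps\Gamma}\Big).
\end{align*}
Integrating the positive parts shows that, uniformly across plans,
\begin{equation}\label{eq:surplus}
NV/\eps\leq W+o(1),\qquad\text{where } W=(M+\rho)u(A-T).
\end{equation}

\paragraph*{Step 4: prices near zero are not available.}
Suppose $L$ makes screened sales until $\Gamma=T$, and $H$ until $\Gamma=s$, both at price $p_1$. As $\eps\to0$, the profit times $N/\eps$ converges to a limit $\Pi(p_1,s)$ that is affine in $p_1$, with
\[
\Pi(0,s)=-MuT+Mc\big[(1-m)(1-e^{-T})+m(1-e^{-s})\big].
\]
As $s\to\infty$, this tends to $Mu(rA-T)$. Using $M+\rho-Mr=rv_B(1)$, $\rho T=\rho-1$, and \eqref{eq:gap},
\[
Mu(rA-T)-W=u\big(\rho-1-Arv_B(1)\big)>0.
\]
So we can fix a finite $s$, and then $p_1\in(-1,0)$, with $\Pi(p_1,s)>W$. Let $K=4M$, which bounds $|v|$, $|p_1-v_S|$, and $|p-v_S|$ for all prices. Fix $\theta\in(0,1]$ with $(1+4u)K\theta(T+s)<\Pi(p_1,s)-W$.

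Consider a profile for $\lambda=0$ in which the seller best replies and $V_B\geq-\eps^2$. Then $0\leq V_S\leq V+\eps^2$, so \eqref{eq:surplus} and Lemma~\ref{lem:smooth} give $NV_S/\eps\leq W+o(1)$. If a selective offer with $p>p_1$ were available, applying \eqref{eq:deviation} to both types would give
\[
NV_S/\eps\geq\Pi(p_1,s)-(1+4u)K\theta(T+s)-o(1).
\]
These bounds are incompatible for small $\eps$, so no such offer is available.

\paragraph*{Step 5: conclusion.}
Let $\nu_i$ be $\mu_i$ without the top state, which omits mass $O(\eps)$. Then $\avg{\phi}{\nu_i}\leq\eps$. The means $\avg{v}{\nu_L}$, $\avg{v}{\nu_H}$, and $\avg{v}{\phi\nu_L}$ converge to strictly negative limits. The means $\avg{v}{\phi\nu_H}$ and $\avg{v_S}{\phi\nu_H}$ converge to zero. Since $p_1<0$, conditions (a) and (b) of Lemma~\ref{lem:freeze} hold for some fixed $\delta$ and all small $\eps$. The lemma, with $\Delta=O(\eps)$, shows that every profile considered in Step 4 has $P=O(\eps)$.

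These profiles include all equilibria for $\lambda=0$. Choose $m$ near $1-e^T/\rho$, then $u$ small, and then $\eps$ small. Together with \eqref{eq:volume}, this proves the claim for $\lambda=0$. Lemma~\ref{lem:lambda} with $\zeta=\eps^2$ gives the claim for waiting equilibria with small $\lambda>0$. \qed

\end{document}
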